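# The Best Attainable Guarantees for Joint Replenishment with Submodular Setup Costs in the Value-Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-item inventory systems with constant demand rates and a monotone submodular joint setup cost, available through a value oracle. Federgruen and Zheng (1992) proved that power-of-two policies are within factors 1.021 and 1.061 of optimal for a variable and a fixed base planning period, respectively. We treat both cases, taking a fixed base to mean that all policies, including the benchmark, order only at its multiples. For each case we define a constant $\rho^*$ and prove that it is the exact limit of efficient approximation. For every fixed $\epsilon>0$, a randomized polynomial algorithm finds a periodic policy whose expected cost is at most $\rho^*+\epsilon$ times the minimum, while any ratio below $\rho^*$ requires exponentially many oracle calls. Both constants exceed 1, and the variable-base constant is strictly below the power-of-two constant $1/(\sqrt2\ln2)$. We do not determine their numerical values. For a fixed base we also show that the best of three easily computed nested policies is within $30/29<1.035$ of an explicit lower bound, and that this factor is sharp for that bound.

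---

When several items share trucks, machines or suppliers, the cost of an order depends on the whole set of items in it. The planner must then weigh each item's preferred reorder interval against the savings from ordering together. Optimal schedules can be irregular, so the usual goal is a policy that can be computed efficiently and is provably close to optimal.

Federgruen and Zheng (1992) obtained such policies for constant demand rates and every monotone submodular setup cost. Their main theorem bounds the cost of a power-of-two policy by 1.061 times a lower bound when the base planning period is given. When the base may be chosen, the factor is Roundy's constant
$$\rho_2=1/(\sqrt2\ln2)=1.0201\ldots.$$
We ask what the best guarantee is when the form of the policy is left free. There are two models.

*Variable Base (Model V).* Orders may be placed at any time.

*Fixed Base (Model F).* Orders may be placed only at integer multiples of a given period $T_L$, and the benchmark is the least cost under this requirement. Federgruen and Zheng also admit intervals $2^{-j}T_L$, which we exclude. The power-of-two guarantee in model F is still 1.061.

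Our first contribution is an algorithm whose worst case ratio is the best possible, up to an arbitrary $\epsilon>0$, in each model. The comparison is with all algorithms, randomized or not, that evaluate the setup cost on subexponentially many sets. The limiting ratios $\rho_V$ and $\rho_F$ are suprema over objects that we call templates. A template consists of two inventory systems that an oracle can make indistinguishable. The algorithm groups the items into boundedly many cells and schedules each cell as a unit. We show that whatever it loses on an instance can be turned into a template, so that every efficient algorithm must lose as much on some instance.

Our second contribution is to locate these ratios:
$$1<\rho_V<\rho_2,\qquad \rho_V\le\rho_F\le 30/29.$$
Thus both power-of-two guarantees can be improved, but there is no approximation scheme in the oracle model. The last inequality comes from a simple deterministic rounding procedure, which reduces the fixed-base loss from 6.1% to 3.45%.

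The results have limits. The margin that we prove between $\rho_V$ and $\rho_2$ is extremely small, and we do not evaluate it. The running time of the optimal algorithm grows so fast in $1/\epsilon$ that its interest is theoretical. Our policies are periodic, but an item's reorder intervals need not all be equal.

Section 1 gives the model and the main theorem. Section 2 proves the $30/29$ bound. Section 3 defines templates and proves the oracle lower bound. Section 4 develops the algorithm for one time scale, and Section 5 combines the scales. Section 6 compares the optimal ratios with $\rho_2$ and with 1. Three technical arguments are placed in appendices.

We end the introduction with the related literature. The power-of-two bounds originate with Jackson, Maxwell and Muckstadt (1985) and Roundy (1985, 1986). Federgruen, Queyranne and Zheng (1992) extend them to networks with submodular costs. Teo and Bertsimas (2001) derive them by randomized rounding. They also obtain a 95.8% effective policy, a ratio above 1.04, for fixed-base joint replenishment. Section 2 follows their idea of averaging over roundings that are not all of power-of-two type. When the setup cost is one major cost plus item-specific minor costs, Segev (2025) gives approximation schemes relative to all dynamic policies. For general submodular costs we know of no published ratio below $\rho_2$ and no published matching lower bound. Time-varying demands lead to a different problem; see Cheung et al. (2016) and Levi, Perakis and Zhang (2026).

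Our lower bound uses the symmetry gap method of Vondrák (2013), which Ene, Vondrák and Wu (2013) carried over to minimization; see also Elmachtoub, Natura and Neuwohner (2026). Lemma 3 below is Vondrák's smoothing construction, with group symmetry replaced by an approximate condition on gradients. Algorithms that match a threshold without evaluating it are known for constraint satisfaction, under the Unique Games Conjecture (Raghavendra 2008). There, Raghavendra and Steurer (2009) merge variables into boundedly many classes and enumerate, as we do. A recent preprint (arXiv:2612.50790) obtains an optimal oracle threshold for a submodular maximization problem. We also use the energy increment argument of Szemerédi (1978) and the shifting technique of Hochbaum and Maass (1985).

## 1. THE MODEL, GRID POLICIES AND THE MAIN THEOREM

An instance consists of items $N=\{1,\dots,n\}$, holding coefficients $H_i>0$, and a nondecreasing submodular function $K$ with $K(\emptyset)=0$ and $K(\{i\})>0$. Here $H_i$ is half the product of the demand rate and the unit holding cost. An oracle returns $K(S)$ for any given $S$. Running times refer to rational data. We write $x(S)=\sum_{i\in S}x_i$.

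Backlogging is not allowed, and it suffices to replenish an item only when its stock is zero. A policy thus gives each item an unbounded, locally finite set of order epochs containing 0. Let $S_t$ be the set ordered at time $t$, and let $a_i(t)$ be the time from $t$ to the next epoch of item $i$. The cost on $[0,u)$ is
$$\sum_{t<u}K(S_t)+2\sum_iH_i\int_0^u a_i(t)\,dt.$$
The *cost* of a policy is the upper limit of this amount divided by $u$. Its infimum is $C_V$ in model V and $C_F$ in model F. We write $C^*$ and $\rho^*$ in statements that hold in either model.

Let $u>0$, with $u$ a multiple of $T_L$ in model F. Repeating the orders of $[0,u)$ forever does not increase any $a_i$ on $[0,u)$. Hence periodic policies approach $C^*$, and
$$\text{every policy costs at least }uC^*\text{ on }[0,u).\tag{1}$$

We use the following results of Federgruen and Zheng (1992, Theorems 1, 2, 4 and 6), with the exact constant from Roundy (1986).

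**Lemma 1.** *With $O(n)$ submodular minimizations one can compute a vector $k>0$ with the following properties, where $T_i=(k_i/H_i)^{1/2}$.*

a. *$k(S)\le K(S)$ for all $S$, with equality for every level set $\{i:T_i\le\tau\}$.*

b. *$c^*=2\sum_i(k_iH_i)^{1/2}\le C_V$, and a power-of-two policy of cost at most $\rho_2c^*$ can be computed in polynomial time.*

Submodular minimization is strongly polynomial (Schrijver 2000).

Take any $k>0$, and put $T_i=(k_i/H_i)^{1/2}$ and $\sigma(S)=K(S)-k(S)$. A reorder interval of length $L$ satisfies $k_i+H_iL^2=2k_iL/T_i+k_i(1-L/T_i)^2$. A policy of period $u$ therefore has cost
$$2\sum_i\frac{k_i}{T_i}+\sum_ik_iD_i+\frac1u\sum_{t<u}\sigma(S_t),\qquad D_i=\frac1u\sum_L\Big(1-\frac L{T_i}\Big)^2,\tag{2}$$
where $L$ runs over the intervals of item $i$ in one period.

Fix an integer $\Lambda\ge2$ and a step $\tau>0$, which in model F must be a multiple of $T_L$. A $(\tau,\Lambda)$ *grid policy* has period $\Lambda\tau$ and orders only at multiples of $\tau$. It orders all items at the start of each period. Define
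$$E=\frac{K(N)}{\Lambda\tau}+2\chi\tau H(N),\tag{3}$$
where $\chi=1/\Lambda$ if $\tau=T_L$ in model F, and $\chi=1$ otherwise.

**Lemma 2.** *Some $(\tau,\Lambda)$ grid policy costs at most $C^*+E$.*

**Proof.** Take a periodic policy of cost $C$ and move each epoch down to a multiple of $\tau$. Merging orders does not raise setup costs, because $K$ is subadditive. The new value of $a_i(t)$ is at most $\tau$ plus the old value of $a_i(t+\tau)$. So the cost rises by at most $2\tau H(N)$, and nothing changes if $\tau=T_L$ in model F.

Now order all items at each multiple of $\Lambda\tau$. The result costs at most $C+E$ and is a concatenation of periods of grid policies. There are finitely many grid policies, so the best costs at most $C+E$. Let $C\to C^*$. ∎

**Theorem 1.** (The Threshold Theorem) *The constants $\rho_V$ and $\rho_F$ of Definition 2 have the following properties.*

a. *For every fixed $\epsilon>0$, a randomized polynomial algorithm returns a periodic policy of expected cost at most $(\rho^*+\epsilon)C^*$.*

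b. *For every $\rho<\rho^*$ there is $\alpha>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{\alpha n}$ oracle calls has expected cost above $\rho C^*$ on some instance with $n$ items.*

c. *$1<\rho_V<\rho_2$ and $\rho_V\le\rho_F\le30/29$.*

## 2. A FIXED BASE PERIOD: THREE NESTED POLICIES AND A SHARP BOUND

Consider model F with time scaled so that $T_L=1$, and take $k$ and $T$ from Lemma 1. Define
$$\varphi(x)=\min_{j=1,2,\dots}(x/j+j),\qquad c_F=\sum_iH_i\varphi(T_i^2).$$
A *pattern* $(L_1,\dots,L_p)$ is the schedule that repeats these reorder intervals from time 0 on. We use three chains of patterns:

- Chain 1: $(1),(2),(4),(8),\dots$
- Chain 3: $(1),(1,2),(3),(6),(12),\dots$
- Chain 5: $(1),(2,1,2),(2,3),(5),(10),(20),\dots$

Within a chain, the epochs of each pattern include those of the next. If item $i$ is charged $k_i$ per order and $x=T_i^2$, a pattern costs it $H_i$ times
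$$\Big(px+\sum_jL_j^2\Big)\Big/\sum_jL_j.\tag{4}$$

**RPTC: Rounding Procedure with Three Chains**

*Step 1.* For each chain, form a policy by giving every item the first pattern of the chain that minimizes (4).

*Step 2.* Return the cheapest of the three policies.

**Theorem 2.** *In model F, $c_F\le C_F$, and* **RPTC** *returns a policy of cost at most $\frac{30}{29}c_F$.*

**Proof.** We have $K(S)\ge k(S)$, and an interval of integer length $j$ has $k_i+H_ij^2\ge jH_i\varphi(T_i^2)$. Summing over a period proves the lower bound.

Let $\psi_r(x)$ be the minimum of (4) over chain $r$. The slope of (4) decreases along a chain, so an item's position in the chain is a nondecreasing function of $T_i$. Every order set is therefore a level set. By Lemma 1a, the policy of chain $r$ costs exactly $\sum_iH_i\psi_r(T_i^2)$. It suffices to prove
$$\psi:=15\psi_1+9\psi_3+5\psi_5\le30\varphi.$$

Since $\varphi$ is concave and $\psi$ is piecewise linear, we need only check $x=0$ and the breakpoints of $\psi$. These are $2,4,8,12$ and the numbers $18,32,50$ multiplied by $1,4,16,\dots$. For $x\ge18$ we have $\psi(4x)=2\psi(x)$. Also $\varphi(x)\ge2\sqrt x$ for all $x$. Table I thus covers every case. ∎

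**Table I.** Values at the breakpoints

| $x$ | 0 | 2 | 4 | 8 | 12 | 18 | 32 | 50 |
|---|---|---|---|---|---|---|---|---|
| $\psi_1$ | 1 | 3 | 4 | 6 | 7 | 17/2 | 12 | 57/4 |
| $\psi_3$ | 1 | 3 | 13/3 | 17/3 | 7 | 9 | 34/3 | 43/3 |
| $\psi_5$ | 1 | 3 | 21/5 | 29/5 | 37/5 | 43/5 | 57/5 | 15 |
| $\psi$ | 29 | 87 | 120 | 170 | 205 | 251.5 | 339 | 417.75 |
| $30\varphi$ | 30 | 90 | 120 | 170 | 210 | | | |
| $60\sqrt x$ | | | | | | >254.5 | >339.4 | >424.2 |

**Remark.** If all $T_i\ge\sqrt{18}\,T_L$, the same proof bounds the cost by $\frac{30}{29}c^*$, where $c^*$ is the benchmark of Federgruen and Zheng.

No class of policies has a better guarantee against $c_F$, as the next example shows.

**Example 1.** Let $H_1=H_2=1$, $K(\{1\})=4$ and $K(\{2\})=K(\{1,2\})=12$. Then $k=(4,8)$ and $c_F=29/3$. Item 1 joins any order of item 2 for free, so we may assume that it always does. Consider an interval of item 2 of length $j$, divided by item 1 into integer intervals $L$. It costs
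$$8+j^2+\sum(4+L^2)=10j+(j-2)(j-4)+\sum(L-2)^2.$$
The middle term is negative only for $j=3$. It then equals $-1$, and the last sum is at least 1. Hence $C_F\ge10=\frac{30}{29}c_F$.

## 3. TEMPLATES AND A LOWER BOUND THEOREM

Let $Q$ be a finite set of *types*, and let $P$ be a partition of $Q$ into *cells*. Give each type a rational mass $\nu_q>0$, with $\nu(G)=1$ for each cell $G$. Define the averaging map
$$(\Pi z)_q=\sum_{q'\in G}\nu_{q'}z_{q'}\qquad(q\in G).$$
A point $z\in[0,1]^Q$ is *diagonal* if $\Pi z=z$.

**Definition 1.** A *template* consists of $(Q,P,\nu)$, numbers $H_G>0$ for $G\in P$, and a $C^2$ function $f$ on $[0,1]^Q$ such that:

1. $f(0)=0$, all first partial derivatives are positive, and all second partial derivatives, pure and mixed, are nonpositive;
2. for some $r>0$, $f(z)=f(\Pi z)$ whenever $\|z-\Pi z\|_\infty\le r$.

Its *fine instance* $I_Q$ has the types as items, with $K_Q(S)=f(1_S)$ and $H_q=\nu_qH_G$ for $q\in G$. Its *coarse instance* $I_P$ has the cells as items, with coefficients $H_G$ and $K_P(U)=K_Q(\bigcup_{G\in U}G)$. By condition 1, both set functions are monotone and submodular.

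**Definition 2.** In either model, $\rho^*$ is the supremum of $C^*(I_P)/C^*(I_Q)$ over all templates.

A template with one type shows that $\rho^*\ge1$. Rescaling time amounts to multiplying the holding coefficients by a common factor, so $\rho_F$ does not depend on $T_L$.

Differentiating condition 2 gives, at every diagonal point,
$$\partial_qf=\nu_q\sum_{q'\in G}\partial_{q'}f\qquad(q\in G).\tag{5}$$
An approximate converse is proved in Appendix A.

**Lemma 3.** *For all positive $d,B,\nu_0,\theta$ there is $\gamma=\gamma(d,B,\nu_0,\theta)>0$ with the following property. Let $|Q|\le d$ and all $\nu_q\ge\nu_0$. Let $f$ be $C^2$, with $f(0)=0$, nonnegative first partials, and second partials in $[-B,0]$. Suppose the two sides of (5) differ by at most $\gamma$ for every $q$ at every diagonal point. Then some $\tilde f$ with $|\tilde f-f|\le\theta$ satisfies conditions 1 and 2.*

**Proof of Theorem 1b.** Choose a template with $C^*(I_P)>\rho C^*(I_Q)$, and a large $M$ for which all $\nu_qM$ are integers. Replace each cell $G$ by $M$ items, each with holding coefficient $H_G/M$. Assign types to these items uniformly at random, with $\nu_qM$ items receiving type $q\in G$.

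Let $z_q(S)$ be the fraction of the items of type $q$ that lie in $S$. Put
$$K(S)=f(z(S)),\qquad \bar K(S)=f(\Pi z(S)).$$
Both are valid setup costs, by condition 1. The coordinates of $\Pi z(S)$ are the fractions of the cells that lie in $S$, so $\bar K$ does not depend on the assignment. The minimum cost under $K$ is at most $C^*(I_Q)$, since each item can follow the schedule of its type.

By Hoeffding's (1963) inequality for sampling without replacement, any fixed $S$ has $K(S)\ne\bar K(S)$ with probability at most
$$p=2|Q|\exp(-2r^2M\min_q\nu_q).$$

Fix the random bits of an algorithm that makes at most $J$ calls, and let $\pi$ be its output when the oracle is $\bar K$. For any $S$, with probability at least $1-(J+1)p$, the function $K$ agrees with $\bar K$ on $S$ and on all queries of that run. The algorithm then outputs $\pi$ under $K$ as well. So its expected cost on $[0,u)$ under $K$ is at least $1-(J+1)p$ times the cost of $\pi$ on $[0,u)$ under $\bar K$.

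To bound the latter cost, choose one item from each cell, uniformly and independently, and let the cell follow that item's schedule in $\pi$. This is a random policy for $I_P$ with the same expected holding cost. On the diagonal, $f$ is concave in the common coordinate of each cell. Jensen's inequality, applied one cell at a time, bounds the expected setup cost at time $t$ by $\bar K(S_t)$. By (1), $\pi$ therefore costs at least $uC^*(I_P)$ on $[0,u)$ under $\bar K$.

There are finitely many assignments, so we may let $u\to\infty$. The algorithm's expected cost is at least $(1-(J+1)p)C^*(I_P)$. Take $n=|P|M$, $\alpha=r^2\min_q\nu_q/|P|$ and $J\le e^{\alpha n}$. For large $M$ the bound exceeds $\rho C^*(I_Q)$. Averaging over the random bits shows that some assignment is the required instance. ∎

The algorithms of Lemma 1 and Theorem 2 make polynomially many calls. This gives the following.

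**Corollary 1.** *$\rho_V\le\rho_2$ and $\rho_F\le30/29$. In particular, $\rho^*\le2$.*

## 4. A REFINEMENT ALGORITHM FOR A SINGLE TIME SCALE

Fix $\tau$ and $\Lambda$, and choose units of time and cost so that $\tau=1$ and $H(N)=1$. Let $\mathcal A$ be the family of subsets of $\{0,\dots,\Lambda-1\}$ that contain 0. A grid policy is a map $\ell:N\to\mathcal A$, with order sets $S_t=\{i:t\in\ell_i\}$. Let $h(A)$ be the sum of the squared reorder intervals of $A$ in one period. Put
$$\lambda=\Lambda^2,\qquad\eta=\frac1{20\lambda\Lambda},\qquad R=|\mathcal A|/\eta^2.$$
Then $h(A)\le\lambda$ and $20\lambda\eta\le E$.

### 4.1. Truncating and Smoothing the Setup Cost

Define
$$K^\lambda(S)=\min_{S'\subseteq S}\{K(S')+\lambda H(S\setminus S')\}.\tag{6}$$
This is the rank function of the polymatroid of $K$ intersected with the box $x\le\lambda H$ (Edmonds 1970). It is monotone and submodular, it is at most $K$, and the marginal cost of item $i$ is at most $\lambda H_i$. One submodular minimization evaluates it. The *truncated cost* of a grid policy is
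$$Z(\ell)=\frac1\Lambda\Big[\sum_{t=0}^{\Lambda-1}K^\lambda(S_t)+\sum_iH_ih(\ell_i)\Big].$$

**Lemma 4.** *$\min Z\le C^*+E$. From any $\ell$ one can compute a grid policy of cost at most $Z(\ell)+E$.*

**Proof.** The first claim follows from Lemma 2. For the second, replace each $S_t$ with $t\ge1$ by a minimizer in (6). An item that loses an order then has holding cost at most $\lambda H_i$ per period, and (6) has already charged this amount. The order at time 0 contributes $K(N)/\Lambda\le E$. ∎

Let $\Psi(x)$ be the expectation of $K^\lambda$ on a random set that contains each item $i$ independently with probability $x_i$. This polynomial satisfies $0\le\partial_i\Psi\le\lambda H_i$ and $\partial_i\partial_j\Psi\le0$. Define
$$\Phi(x)=\int_0^1\big[\Psi((1-\eta)x+\eta s\mathbf 1)-\Psi(\eta s\mathbf 1)\big]\,ds.$$
Then $\Phi(0)=0$, the same derivative bounds hold for $\Phi$, and
$$|\Phi-\Psi|\le2\lambda\eta,\qquad\sum_j|\partial_i\partial_j\Phi|\le\lambda H_i/\eta.\tag{7}$$
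The first inequality follows from $\sum_i\partial_i\Psi\le\lambda$. For the second, all terms have the same sign, and integration in $s$ gives
$$\sum_j\partial_i\partial_j\Phi(x)=\frac{(1-\eta)^2}\eta\big[\partial_i\Psi((1-\eta)x+\eta\mathbf 1)-\partial_i\Psi((1-\eta)x)\big].$$

Given a partition $P$ of $N$, the *profile* of item $i$ is the function
$$g_i(y)=\partial_i\Phi(y)/H_i,$$
defined on the points $y\in[0,1]^N$ that are constant on each cell of $P$. By (7), it is $(\lambda/\eta)$-Lipschitz in the maximum norm. Each value $g_i(y)$ is the mean of a random variable in $[0,\lambda]$ that can be sampled with two evaluations of $K^\lambda$.

### 4.2. The Algorithm and Its Analysis

**RAGP: Refinement Algorithm for Grid Policies**

*Step 0.* Set $P_0=\{N\}$.

*Step 1.* For $j=0,\dots,R-1$, do the following.

- Take $\gamma_j=\gamma(|P_j||\mathcal A|,\ \lambda/\eta,\ \eta/(2|\mathcal A|),\ \eta)$ from Lemma 3.
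- Take a finite net that is within $\eta\gamma_j/(8\lambda)$ of every point of $[0,1]^{P_j}$.
- By sampling, estimate each profile at each net point to within $\gamma_j/8$. Round the estimates down to multiples of $\gamma_j/4$.
- Form $P_{j+1}$ by splitting the cells of $P_j$ according to the vectors of rounded estimates.

*Step 2.* Enumerate the grid policies that are constant on the cells of $P_R$. Apply Lemma 4 to one that minimizes $Z$.

The numbers of cells and net points are bounded by functions of $\Lambda$ alone. By Hoeffding's inequality, $O_\Lambda(\log(2n/\delta))$ samples per estimate make all estimates accurate with probability at least $1-\delta$. The algorithm is thus polynomial for fixed $\Lambda$. When the estimates are accurate,
$$\text{two items in one cell of }P_{j+1}\text{ have }P_j\text{-profiles that differ by at most }\gamma_j.\tag{8}$$

**Theorem 3.** *If all estimates are accurate,* **RAGP** *returns a grid policy of cost at most $\rho^*C^*+5E$.*

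**Proof.** Let $\ell^*$ minimize $Z$. We build a template whose fine instance can imitate $\ell^*$ and whose coarse instance is searched in Step 2.

*Choosing a round.* For a cell $G$, let $\mu_G$ be the distribution of $\ell_i^*$ when $i\in G$ is drawn with probability proportional to $H_i$. Write $\mu_i^j=\mu_G$ for $i\in G\in P_j$. The quantity $\sum_iH_i\|\mu_i^j\|_2^2$ lies in $[0,1]$, and in round $j$ it increases by $\sum_iH_i\|\mu_i^{j+1}-\mu_i^j\|_2^2$. Some increase is at most $1/R$. For that $j$, the Cauchy–Schwarz inequality gives
$$\sum_iH_i\|\mu_i^{j+1}-\mu_i^j\|_1\le(|\mathcal A|/R)^{1/2}=\eta.$$
Put $P=P_j$ and $P'=P_{j+1}$.

*Balancing the schedules.* For each $G\in P$ choose a rational distribution $\nu_G$ on $\mathcal A$ with all entries at least $\eta/(2|\mathcal A|)$ and $\|\nu_G-\mu_G\|_1\le3\eta$. To obtain one, mix in the uniform distribution with weight $\eta$ and perturb slightly.

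For each $G'\in P'$ contained in $G$, couple $\mu_{G'}$ and $\nu_G$ so that the two outcomes differ with probability $\frac12\|\mu_{G'}-\nu_G\|_1$. For $i\in G'$, let $p_i$ be the distribution of the second outcome given that the first is $\ell_i^*$. Then
$$\sum_{i\in G'}H_i(p_i-\nu_G)=0,\qquad\sum_{i\in N}H_i\big(1-p_i(\ell_i^*)\big)\le2\eta.\tag{9}$$

*Constructing the template.* Take types $Q=P\times\mathcal A$, cells $\{G\}\times\mathcal A$, masses $\nu_G(A)$, and coefficients $H_G=H(G)$. Define
$$f(z)=\Phi(x(z)),\qquad x_i(z)=\sum_Ap_i(A)z_{G,A}\quad(i\in G).$$
Then $f(0)=0$ and the first partials are nonnegative. By (7), the second partials lie in $[-\lambda/\eta,0]$.

At a diagonal point $z$, the vector $y=x(z)$ is constant on the cells of $P$. For $q=(G,A)$, the difference between the two sides of (5) is
$$\sum_{i\in G}H_i\big(p_i(A)-\nu_G(A)\big)g_i(y).$$
By (9), this sum is unchanged if, within each $G'$, we subtract the profile of one fixed member of $G'$. By (8), its absolute value is therefore at most $\gamma_j$. Lemma 3 and (7) now give a template function $\tilde f$ with
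$$|\tilde f(z)-\Psi(x(z))|\le3\lambda\eta.\tag{10}$$

*The fine instance.* Let type $(G,A)$ follow schedule $A$, and let $z^t$ indicate the types ordered at time $t$. The number $x_i(z^t)$ differs from the indicator of $t\in\ell_i^*$ by at most $1-p_i(\ell_i^*)$. By (9) and (10), each setup cost exceeds the corresponding term of $Z(\ell^*)$ by at most $5\lambda\eta$. By (9), the holding cost per period is
$$\sum_iH_i\sum_Ap_i(A)h(A)\le\sum_iH_ih(\ell_i^*)+2\lambda\eta.$$
Hence
$$C^*(I_Q)\le Z(\ell^*)+7\lambda\eta\le C^*+E+7\lambda\eta.$$

*The coarse instance.* By (10), $K_P(U)$ is within $3\lambda\eta$ of $K^\lambda(\bigcup_{G\in U}G)$. So the error term (3) of $I_P$ is at most $E+3\lambda\eta$. Lemma 2, applied to $I_P$, gives a grid policy $\ell$ that is constant on the cells of $P$ and has
$$Z(\ell)\le C^*(I_P)+E+6\lambda\eta.$$
Step 2 examines this policy, because $P_R$ refines $P$.

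By Definition 2, $C^*(I_P)\le\rho^*C^*(I_Q)$. By Lemma 4 and $\rho^*\le2$, the output costs at most
$$\rho^*(C^*+E+7\lambda\eta)+2E+6\lambda\eta\le\rho^*C^*+4E+20\lambda\eta\le\rho^*C^*+5E.\qquad∎$$

## 5. A DECOMPOSITION ALGORITHM AND WORST CASE ANALYSIS

No grid of bounded size suits items whose intervals $T_i$ differ by arbitrarily large factors. We therefore divide the items by time scale.

Given an ordered partition $(N_b)$ of $N$, let $N_{<b}$ be the union of the blocks before $N_b$. The *block instance* $I_b$ has items $N_b$ and setup cost
$$K_b(S)=K(N_{<b}\cup S)-K(N_{<b}).$$

Take $k$ and $T$ from Lemma 1. Fix an integer $m\ge1$ and a shift $s\in\{0,\dots,m-1\}$. In model V, put
$$\tau_b=2^{s+mb},\qquad N_b=\{i:\tau_b<T_i\le\tau_{b+1}\}\qquad(b\in\mathbb Z).$$
In model F, with $T_L=1$, use these definitions for $b\ge1$, and put $\tau_0=1$ and $N_0=\{i:T_i\le\tau_1\}$. Empty blocks are ignored.

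By Lemma 1a, $k(S)\le K_b(S)$ for $S\subseteq N_b$, with equality for $S=N_b$. Block $b$ uses the grid $(\tau_b,\tau_{b+1}/\tau_b)$. Let $E_b$ be its error term (3).

**Lemma 5.**

a. *For any ordered partition, $\sum_bC^*(I_b)\le C^*$.*

b. *For the blocks above, grid policies of the blocks combine into a periodic policy whose cost is the sum of their costs.*

c. *Some shift satisfies $\sum_bE_b\le4C^*/m$.*

**Proof.** a. Submodularity gives $\sum_bK_b(S\cap N_b)\le K(S)$. Restrict any policy to each block and apply (1).

b. Let $b$ be the last block that orders at time $t$. Then $t$ is a multiple of $\tau_b$, and hence of the period of every earlier block. So all of $N_{<b}$ is ordered at $t$, and the block setup costs telescope to $K(S_t)$.

c. Item $i\in N_b$ contributes $k_i/\tau_{b+1}+2\chi\tau_bH_i$ to $E_b$. As $s$ varies, $\tau_{b+1}$ runs through distinct powers of two that are at least $T_i$. The first terms thus sum to at most $2k_i/T_i$. Outside block 0 of model F, $\tau_b$ runs through distinct powers of two below $T_i$, so the second terms sum to at most $4H_iT_i$. Summed over items and averaged over shifts, these contributions are at most $3c^*/m\le3C^*/m$.

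In block 0 of model F the second term is at most $2H_i/2^m\le H_i/m$. Since $H(N)\le C_F$, this adds at most $C^*/m$. ∎

**DATS: Decomposition Algorithm over Time Scales**

*Step 1.* Set $m=\lceil40/\epsilon\rceil$. Compute $k$, and choose the shift that minimizes $\sum_bE_b$.

*Step 2.* Run **RAGP** on each block with failure probability at most $\epsilon/(2n)$, and combine the results.

*Step 3.* Compare this policy with the power-of-two policy in model V, or the **RPTC** policy in model F. Return the cheaper one.

**Proof of Theorem 1a.** There are at most $n$ blocks, each with $\Lambda\le4^m$, so the running time is polynomial for fixed $\epsilon$. With probability at least $1-\epsilon/2$ all estimates are accurate. Theorem 3 and Lemma 5 then bound the cost by
$$\sum_b\big(\rho^*C^*(I_b)+5E_b\big)\le(\rho^*+\epsilon/2)C^*.$$
Otherwise Step 3 bounds it by $2C^*\le(\rho^*+1)C^*$. The expected cost is at most $(\rho^*+\epsilon)C^*$. ∎

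The algorithm never uses the value of $\rho^*$.

## 6. A COMPARISON WITH THE POWER-OF-TWO GUARANTEE

It remains to prove Theorem 1c. For the upper bound on $\rho_V$, we show that if the fine instance of a template nearly attains $c^*$, so does the coarse instance.

For $S\subseteq Q$, let $\bar S_G=\nu(S\cap G)$. The Lovász extension of $K_P$ is
$$\hat K_P(y)=\int_0^1K_P(\{G:y_G>\theta\})\,d\theta.$$
It is convex (Lovász 1983).

**Lemma 6.** *In any template, $K_Q(S)\ge\hat K_P(\bar S)$.*

**Proof.** Move a diagonal point $y$ from $0$ to $\mathbf 1$ by raising one cell at a time, in nonincreasing order of $\bar S_G$. Let $\kappa_G$ be the increase of $f$ while $G$ is raised. Then $\hat K_P(\bar S)=\sum_G\bar S_G\kappa_G$.

Let $y^S$ be $y$ with the coordinates outside $S$ set to zero. The gradient of $f$ is nonincreasing, so (5) gives
$$f(1_S)=\sum_{q\in S}\int\partial_qf(y^S)\,dy_q\ge\sum_{q\in S}\int\partial_qf(y)\,dy_q=\sum_G\bar S_G\kappa_G.\qquad∎$$

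Suppose $k>0$ and $k(U)\le K_P(U)$ for all $U\subseteq P$. Put $k_q=\nu_qk_G$, so that $T_q=T_G$ for $q\in G$. Let $\sigma_Q=K_Q-k$ and $\sigma_P=K_P-k$. Lemma 6 gives
$$\sigma_Q(S)\ge\hat\sigma_P(\bar S)\ge0.\tag{11}$$
By (2), $C_V(I_Q)\ge2\sum_Gk_G/T_G$. Appendix B proves the following stability property.

**Lemma 7.** *For all $\Lambda\ge2$ and $0<\epsilon\le1$ there is a constant $\Gamma>0$ with the following property. Let a template and a vector $k>0$ satisfy $k(U)\le K_P(U)$ for all $U$, $k(P)=K_P(P)$, and $1\le T_G\le\Lambda$ for all $G$. With $c=2\sum_Gk_G/T_G$,*
$$C_V(I_P)\le(1+2\epsilon)c+\Gamma\,\big(C_V(I_Q)-c\big).$$

**Theorem 4.** *$\rho_V<\rho_2$.*

**Proof.** Take any template, and let $k$ and $c^*$ come from Lemma 1 applied to $I_P$. Write $C_V(I_Q)=(1+e)c^*$, where $e\ge0$ by (11).

Divide the cells into blocks as in Lemma 5c, with $m=1600$. Then $\sum_bE_b\le8c^*/m=0.005c^*$. For a given block, fix the coordinates of earlier blocks at 1 and those of later blocks at 0, and subtract the resulting value of $f$ at the origin. This is again a template. Its coarse and fine instances are the block instances of $I_P$ and $I_Q$.

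After rescaling time, Lemma 7 applies to each block with $\Lambda=2^m$ and $\epsilon=1/400$. Apply Lemmas 2 and 5b to $I_P$, and Lemma 5a to $I_Q$. Summing over the blocks gives
$$C_V(I_P)\le(1.01+\Gamma e)c^*,$$
where $\Gamma$ is now an absolute constant.

If $e\le0.005/\Gamma$, the ratio $C_V(I_P)/C_V(I_Q)$ is at most $1.015$. Otherwise Lemma 1b bounds it by $\rho_2/(1+0.005/\Gamma)$. Both bounds are below $\rho_2$ and independent of the template. ∎

The next example shows that some loss is unavoidable. Its graph is the multiway cut example of Călinescu, Karloff and Rabani (2000).

**Example 2.** There are six cells: anchors $a_1,a_2,a_3$ and nodes $v_1,v_2,v_3$. For $i\ne j$, the edge $v_ia_j$ has weight 2 and the edge $v_iv_j$ has weight 1. Let $\mathrm{cut}(U)$ be the weight of the edges leaving $U$. For a small rational $\delta>0$, put $w=\delta^{3/2}$ and
$$k_{v_i}=T_{v_i}=1,\qquad k_{a_j}=1/\delta,\qquad T_{a_j}=1+j\delta,$$
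$$H_G=k_G/T_G^2,\qquad K_P(U)=k(U)+\tfrac w2\,\mathrm{cut}(U).$$
Let $c=2\sum_Gk_G/T_G$. Appendix C shows that this instance has minimum cost at least $c+(8-o(1))w$ as $\delta\to0$.

Each anchor is a single type. Split $v_i$ into two types $(i,j)$, $j\ne i$, of mass $1/2$. Join each of them to both anchors adjacent to $v_i$, with weight 1. For each edge $v_iv_j$, with $l$ the third index, join $(i,l)$ to $(j,l)$ and $(i,j)$ to $(j,i)$, with weight $1/2$. Writing $\omega_{qq'}$ for these weights, define
$$f(z)=\sum_qk_qz_q+\frac w2\sum_{\{q,q'\}}\omega_{qq'}(z_q+z_{q'}-2z_qz_{q'}).$$
For small $\delta$ this function satisfies condition 1, and it induces $K_P$ on unions of cells. The two types of $v_i$ have equal edge weight to every cell, so (5) holds exactly.

Order anchor $a_j$ and the types $(i,j)$ at the multiples of $1+j\delta$. The edges between types with different schedules have total weight $7.5$. By (2), this policy costs at most $c+7.5w+27\delta^2$. For small $\delta$ this is strictly below the minimum cost of the six-cell instance.

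Fix such a $\delta$ and apply Lemma 3 with $\theta\to0$. The setup costs of all nonempty sets change by factors tending to 1, so the strict inequality persists in a template. Hence $\rho_V>1$.

**Proof of Theorem 1c.** By Corollary 1, Theorem 4 and Example 2, only $\rho_V\le\rho_F$ remains. For a fixed instance, apply Lemma 2 in model V with $\tau=T_L\to0$ and $\Lambda\tau\to\infty$. This shows that $C_F\to C_V$. Apply it to both instances of a template, and recall that $\rho_F$ does not depend on $T_L$. ∎

The numerical values of $\rho_V$ and $\rho_F$ remain open. By Theorem 1a, any further upper bound on the template ratio, even a nonconstructive one, is also a guarantee for **DATS**, up to $\epsilon$.

## APPENDIX A

### Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $d$, $B$ and $\nu_0$. For a small $\beta\in(0,1)$, put $\gamma=\beta e^{-1/\beta}$.

Let $\bar f=f\circ\Pi$, $\Delta=f-\bar f$ and $r(z)=\|z-\Pi z\|_2$. The function $\bar f$ has nonnegative first partials and nonpositive second partials of size $O(1)$. On the diagonal, $\Delta=0$, and $|\partial_q\Delta|\le\gamma$ by hypothesis. Taylor's formula on the segment from $\Pi z$ to $z$ gives
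$$\|\nabla\Delta\|=O(\gamma+r),\qquad|\Delta|=O(r(\gamma+r)).$$

Fix a $C^2$ function $\omega_0:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\omega(z)=\omega_0(\beta\ln(r(z)/\gamma))$, with $\omega=0$ on the diagonal. Then $\omega=0$ for $r\le\gamma$ and $\omega=1$ for $r\ge\beta$. In between,
$$\|\nabla\omega\|=O(\beta/r),\qquad\|\nabla^2\omega\|=O(\beta/r^2).$$

Let $f_1=\bar f+\omega\Delta$. Then $|f_1-f|=(1-\omega)|\Delta|=O(\beta^2)$, and
$$\nabla f_1=(1-\omega)\nabla\bar f+\omega\nabla f+\Delta\nabla\omega,$$
$$\nabla^2f_1=(1-\omega)\nabla^2\bar f+\omega\nabla^2f+\nabla\omega\nabla\Delta^{\top}+\nabla\Delta\nabla\omega^{\top}+\Delta\nabla^2\omega.$$
The terms containing derivatives of $\omega$ vanish unless $\gamma\le r\le\beta$, and there they are $O(\beta)$. So the first partials of $f_1$ are at least $-O(\beta)$, and its second partials are at most $O(\beta)$.

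Let $s(z)=\sum_q\nu_qz_q\in[0,d]$, and note that $s(\Pi z)=s(z)$. The function $(2d+1)s-s^2$ has first partials at least $\nu_0$ and second partials at most $-2\nu_0^2$. For a large enough constant $c_0=O(1)$,
$$\tilde f=f_1+c_0\beta\big((2d+1)s-s^2\big)$$
therefore satisfies condition 1. It satisfies condition 2 because $f_1=\bar f$ where $r\le\gamma$. Finally $|\tilde f-f|=O(\beta)$, which is at most $\theta$ for small $\beta$. ∎

## APPENDIX B

### Proof of Lemma 7

Put $W=\lceil\Lambda/\epsilon\rceil$, $\delta=1/W$ and $\zeta=\epsilon/(16\Lambda W^3)$. Constants in $O(\cdot)$ depend only on $\Lambda$ and $\epsilon$. Note that $H_G\le k_G$ and $c\ge2k(P)/\Lambda$.

Take a periodic policy for $I_Q$, of period $u$ and cost $c+X$. By (2) and (11), both $\sum_qk_qD_q$ and the average $\sigma_Q$-cost are at most $X$. It suffices to construct a policy for $I_P$ of cost at most $(1+2\epsilon)c+O(X)$.

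*A reference policy.* For an offset $\xi\in[0,\delta)$, define slots
$$J_s=[s\delta-\xi,(s+1)\delta-\xi),\qquad1\le s<W^2.$$
Call a cell $G$ *clear* if no multiple $jT_G$, $j\ge0$, is within $4\zeta$ of an endpoint of a slot. Only $j\le W$ matters. For uniform $\xi$, a cell fails to be clear with probability at most $(W+1)8\zeta/\delta\le16\zeta W^2$. Fix $\xi$ so that the cells that are not clear have total $k$-weight at most $16\zeta W^2k(P)$.

Let $B_s$ be the set of cells for which some multiple of $T_G$ lies in $J_s$. The reference policy has period $W$. It orders all cells at time 0 and $B_s$ at time $s\delta$. Cell $G$ orders at most $W/T_G+1$ times per period, at intervals of at most $T_G+\delta$. With setups charged according to $k$, the cost is at most
$$c+2k(P)/W\le(1+\epsilon)c.\tag{12}$$

*Order sets with small excess cost.* Let $t$ be uniform in $[0,u)$, and let $U(J)$ be the set of types that the fine policy orders during $t+J$. Since $\sigma_Q$ is nonnegative and submodular, its value on a union or an intersection is at most the sum of its values on the parts. In particular, $\mathbb E\,\sigma_Q(U(J))\le|J|X$.

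Define
$$y_G^s=\mathbb E\,\nu\big(G\cap U([0,\zeta))\cap U(J_s)\big).$$
By (11) and convexity, $\hat\sigma_P(y^s)\le(\zeta+\delta)X\le X$. Since $\sigma_P\ge0$, some threshold $\theta_s\in[\zeta/(4\Lambda),\zeta/(2\Lambda)]$ gives a set $B_s'=\{G:y_G^s>\theta_s\}$ with
$$\sigma_P(B_s')\le4\Lambda X/\zeta.\tag{13}$$

*Agreement of $B_s'$ with $B_s$.* Call a reorder interval of type $q$ *regular* if $|L/T_q-1|\le\zeta/W$. Say that $t$ is *disturbed* for $q$ if $[t,t+W]$ meets an irregular interval of $q$, and let $b_q$ be the probability of this event.

Each irregular interval in a period contributes at most $(L+W)/u$ to $b_q$, and it satisfies $L+W=O((1-L/T_q)^2)$. Thus $b_q=O(D_q)$. With $b_G=\sum_{q\in G}\nu_qb_q$,
$$\sum_Gk_Gb_G=O(X).\tag{14}$$

Suppose $t$ is undisturbed for $q\in G$, and $q$ orders in $[t,t+\zeta)$. List its epochs $t_0,t_1,\dots$ from time $t$ through the first one after $t+W$. The intervals between them are regular. So each listed index has $jT_G\le3W$, and
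$$|t_j-t-jT_G|\le\zeta+jT_G\zeta/W\le4\zeta.$$
If $G$ is clear, it follows that $q\in U(J_s)$ exactly when $G\in B_s$.

Regular intervals have lengths between $\zeta$ and $1.25\Lambda$, and they cover at least a fraction $1-b_q$ of the time. So $q$ orders in $[t,t+\zeta)$ with probability at least $0.8\zeta(1-b_q)/\Lambda$. For a clear cell we obtain
$$y_G^s\le b_G\ \text{ if }G\notin B_s,\qquad y_G^s\ge0.8\zeta/\Lambda-2b_G\ \text{ if }G\in B_s.$$
If also $b_G\le\zeta/(8\Lambda)$, then for every $s$ we have $G\in B_s'$ exactly when $G\in B_s$. Call all other cells *exceptional*. By (14), their total $k$-weight is at most $16\zeta W^2k(P)+O(X)$.

*The policy.* Replace each $B_s$ by $B_s'$ in the reference policy. With setups charged according to $k$, the unexceptional cells cost at most the amount (12). An exceptional cell costs at most $k_G/\delta+H_GW\le2Wk_G$. Together the exceptional cells cost at most
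$$32\zeta W^3k(P)+O(X)\le\epsilon c+O(X).$$
The remaining setup cost is $O(X)$, by (13) and $\sigma_P(P)=0$. ∎

## APPENDIX C

### Cost Evaluation for Example 2

Every partition of the six cells that separates the anchors cuts edges of total weight at least 8. Indeed, each node loses at least one anchor edge, for a total of 6. If some node loses both, the total reaches 8. Otherwise the three nodes cannot all lie in one part, so at least two edges among them are cut.

Take a periodic policy of period $u$ and cost $c+X$. We may assume $X\le8w$. By (2), $D_G\le8w$ for all cells, and $D_G\le8w\delta$ for the anchors. Let $t$ be uniform in $[0,u)$.

*Most windows contain one order of each cell.* An interval shorter than $1/2$ has $(1-L/T_G)^2\ge1/4$. So each cell has $O(1)$ intervals per unit time. The probability that a cell does not order exactly once in $[t,t+1)$ is at most $u^{-1}\sum_L|L-1|$. By the Cauchy–Schwarz inequality this is $O(\sqrt w+\delta)=o(1)$.

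*Anchors rarely order together.* Consider two anchors, with ideal intervals $T$ and $T'$, and two consecutive common epochs at distance $Y\le\delta^{-1/2}$. We claim that their squared deviations on this stretch sum to at least $\delta^2/64$.

This is clear if some interval is shorter than $1/2$. Otherwise $Y\ge1/2$, and the anchors use $p,p'\le2Y$ intervals. For small $\delta$,
$$Y\delta/2\le|Y/T-Y/T'|\le1/2.$$
Since $p-p'$ is an integer, one anchor, say the first, has $|p-Y/T|\ge Y\delta/4$. The Cauchy–Schwarz inequality gives
$$\sum_L(1-L/T)^2\ge\frac{(p-Y/T)^2}p\ge\frac{Y\delta^2}{32}\ge\frac{\delta^2}{64},$$
as claimed. Common epochs therefore occur at rate at most $\delta^{1/2}+64\cdot16w\delta/\delta^2=o(1)$.

With probability $1-o(1)$, then, the order sets in $[t,t+1)$ partition the cells and separate the anchors. Their cut values sum to at least 16. By (2), $X\ge\frac w2\cdot16\,(1-o(1))=(8-o(1))w$. ∎
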